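# Fully Packed and Staying in Lane: Tight Bounds on Sideways Motion in Rearrangement-Free Grid Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage grid with one open side, at least three cells wide, can be filled and emptied without rearranging any load, provided the arrival and departure sequences are known (Geft, Bekris, and Yu, 2025). Independent stacks offer no such guarantee. This paper determines how much sideways motion is needed to get from one situation to the other. We separate the columns by partitions with *gates*, whose positions are fixed before the sequences are known, and call a row containing a gate a *cross row*. For a fully packed $m\times m$ grid, $\log_2\log_2 m\pm O(1)$ cross rows are necessary and sufficient to handle every pair of known sequences without rearrangement. Moreover, $O(m)$ gates suffice, out of $m(m-1)$ possible ones. For $r\ge2$ rows and $c\ge3$ columns, we determine the number of cross rows up to an additive $O(1+r/c)$ and show that the optimal number of gates is $\Theta(c+\sqrt{rc}+r/c)$. One layout attains both bounds. For square grids we also determine, up to an additive constant, the number of cross rows needed at every density of at least $1/2$. The results are asymptotic, and the constants are large.

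## I. Introduction

Dense storage systems place loads behind one another. If every column is a stack, a load that arrives early and leaves early is easily buried, and other loads must be moved to retrieve it. Geft, Bekris, and Yu [1] showed that the difficulty disappears when loads can also move sideways. In a grid with at least three columns, any known arrival and departure sequences can be handled at full capacity with no relocations.

Their algorithm may step sideways in any row. In a physical rack this freedom has a cost, since every place where a load can change columns needs a crossing track or an opening. This work asks how much of it can be removed while keeping the guarantee of [1].

The storage area has $r\ge2$ rows and $c\ge3$ columns and is open along its front row. Motion within a column is unrestricted, and motion between adjacent columns requires a gate. The gates are installed once. The arrival and departure sequences are then revealed in full, all loads are stored, and all loads are retrieved. A layout of gates is *universal* if this can always be done at full capacity without relocations. Logarithms are binary, and we write

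$$\rho=\min(r,c),\qquad \lambda=\log\frac{\log(2c)}{\log(2c/\rho)}.$$

**Contributions.** Almost all sideways motion is dispensable, but on square grids no fixed number of cross rows is enough.

- **Cross rows.** The minimum number of cross rows in a universal layout lies between $\lambda+r/(72c)-8$ and $\lambda+O(1+r/c)$. It is thus $\log\log m\pm O(1)$ for an $m\times m$ grid, and it is bounded when $c\ge r^{1+\varepsilon}$ for a fixed $\varepsilon>0$.
- **Gates.** The minimum number of gates in a universal layout is $\Theta(c+\sqrt{rc}+r/c)$. A single layout attains this bound and the upper bound on cross rows.
- **Density.** If $e\le m^2/2$ cells of an $m\times m$ grid stay empty, then $\log\log\big(2m^2/(e+1)\big)\pm O(1)$ cross rows are necessary and sufficient. Up to an additive constant in the number of rows, each further cross row squares the fraction of space that must be given up.

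The double logarithm has the same source in both directions. After long monotone subsequences are assigned to lanes of length $L$, about $L^2$ loads may remain. Spread over $c$ columns, these need lanes of length about $L^2/c$, and each new lane length costs a cross row.

## II. Related work

The closest work is [1]. We use its model, its time-reversal and local adjacency observations, and its theorem that the layout with all gates is universal for $c\ge3$. Our path filling, and our separate treatment of loads that are early in both orders, adapt ideas from its Theorem 4 and Algorithm 1. Subsequent papers treat perturbed departure sequences [2] and multi-robot execution [3], with sideways motion available throughout the grid. Pfrommer, Meyer, and Tierney [4] evaluate experimentally the benefit of additional access directions in block stacking.

Train yards provide models with restricted motion. Hanou, de Weerdt, and Mulderij [5] study feasibility in a given tree-shaped yard. Di Stefano and Koči [6] relate parking on tracks with different access rules to partitions of permutations into monotone and unimodal subsequences; see also [7]. Observation 2 below is of this kind. Repeated use of the Erdős–Szekeres theorem [8] is the standard way to obtain a partition into $O(\sqrt n)$ monotone subsequences [9]. This is the origin of our $\sqrt{rc}$ term. In our setting, however, the lanes have fixed lengths, must be filled exactly, and are reached through cells that also hold loads.

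One lower bound uses the fractional parts of multiples of an irrational number, whose monotone subsequences were studied by Boyd and Steele [10]. We are not aware of earlier bounds on the number of gates or cross rows needed for the guarantee of [1].

## III. Problem Definition, Notation, Terminology

Rows are numbered $1,\dots,r$ from the front, which is drawn at the bottom. Vertically consecutive cells are always *adjacent*. Horizontally consecutive cells are adjacent only if a *gate* joins them. A *layout* is a set of gates. A load is stored or retrieved along a path of adjacent empty cells between its own cell and any front cell.

**Problem.** A layout *serves $n$ loads* if every pair of arrival and departure sequences of $n$ loads has a solution without relocations. Find a layout that serves $n$ loads with as few cross rows, or as few gates, as possible. Universal layouts are the case $n=rc$.

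For a load $p$, let $x(p)$ be its position in the departure sequence and $y(p)$ its position in the *reversed* arrival sequence. Only the relative order of these coordinates matters. A load *dominates* another if it is larger in both coordinates. A set of loads is a *chain* if $y$ increases with $x$, an *antichain* if $y$ decreases with $x$, and *monotone* if it is either. We use the following result.

**Erdős–Szekeres theorem [8].** Every set of more than $(q-1)^2$ loads contains a monotone set of $q$ loads.

An arrangement of loads in cells is *valid* if it can be stored and retrieved without relocations. An *$x$-witness* of a load is an adjacent load with smaller $x$, and a *$y$-witness* is defined likewise.

**Observation 1 (after [1]).** An arrangement is valid if and only if, for each load and each of the two coordinates, some path from the load to the front row meets no load that is larger in that coordinate. A full arrangement is valid if and only if each load outside the front row has both witnesses.

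*Proof.* When $p$ departs, the other loads present are those with larger $x$. When it arrives, they are those with larger $y$. This gives the first claim. In a full arrangement, the first step of such a path is a witness. Conversely, following witnesses produces such a path. ∎

Deleting loads preserves validity, so a layout that serves $n$ loads also serves fewer.

## IV. Obstructions to sparse layouts

A *lane* is a run of consecutive cells in one column, none of which touches a gate. A *band* is a maximal run of consecutive rows that are not cross rows. Throughout this section the layout has $k$ cross rows and $g\le k+1$ bands, of heights $L_1\le\dots\le L_g$.

**Observation 2.** In a valid arrangement, each coordinate first increases and then decreases along the loads of a lane (either part may be empty). Hence these loads split into at most three monotone sets.

*Proof.* An access path passes all cells of the lane on one side of its load. So in neither coordinate can a load have larger loads on both sides. Cutting the lane at the two maxima gives the three sets. ∎

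The first obstruction says that bands cannot be much taller than $c$ on average.

**Lemma 1.** Every universal layout satisfies $\sum_i L_i^2\le 9rc$. Consequently, any collection of bands of total height at least $r/2$ has at least $r/(36c)$ members, and $k+1\ge r/(36c)$.

*Proof.* Take loads $1,\dots,rc$ with $x(p)=p$, and order their $y$-coordinates as the fractional parts $\varphi(p)$ of $p\sqrt2$. If $d\ge1$ and $z$ is the integer nearest to $d\sqrt2$, then

$$|d\sqrt2-z|=\frac{|2d^2-z^2|}{d\sqrt2+z}\ge\frac1{4d}.$$

Thus $|\varphi(p+d)-\varphi(p)|\ge1/(4d)$.

Fix a valid arrangement, and let $\mu_a$ be the smallest load in rows $a,\dots,r$. Consider a band of height $L$ occupying rows $a,\dots,a'$. Follow $x$-witnesses from $\mu_{a'}$ to the front. After its last visit to row $a'$, this path descends straight through the band. Read upward, the loads on that descent satisfy

$$\mu_a\le p_1<\dots<p_L\le\mu_{a'}.$$

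By Observation 2, the total variation of $\varphi$ along them is at most 2. Writing $d_i=p_{i+1}-p_i$, we get $\sum 1/d_i\le8$. By Cauchy–Schwarz,

$$(L-1)^2\le\Big(\sum d_i\Big)\Big(\sum 1/d_i\Big)\le8(\mu_{a'}-\mu_a).$$

Since $\mu$ is nondecreasing, summing over the bands gives $\sum(L_i-1)^2\le8rc$. Hence $\sum L_i^2\le8rc+2r\le9rc$.

The second claim follows by Cauchy–Schwarz. For the last claim, either $k\ge r/2$ or the bands have total height at least $r/2$. ∎

The second obstruction says that bands of many different heights are needed.

**Lemma 2.** Suppose the layout serves $rc-e$ loads, where $0\le e\le rc/2$. Put

$$N_i=1+e+c(k+L_1+\dots+L_i),$$

and let $\nu\le g$ be the least index with $N_\nu>c\rho/8$. Then

$$\frac{1+e+ck}{c^2}\ \ge\ \Big(\frac{\rho}{2312\,c}\Big)^{2^{\nu}}.$$

*Proof.* The index $\nu$ exists because $N_g>rc$. For a positive integer $s$ with $s^2\le rc-e$, consider the following instance. There are $s^2$ *hard* loads, forming $s$ antichains of size $s$, each dominating the previous one. No monotone set of hard loads has more than $s$ members. The remaining *easy* loads form an antichain, and every hard load dominates every easy load.

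Consider a lane that contains a hard load in a valid arrangement. By Observation 2, it contains at most $3s$ hard loads. It also has at most one easy load on each side of a given hard load. Indeed, of two easy loads on the same side, the nearer one would have to dominate the farther one.

If this lane has at least $8s$ cells, then at least $3s$ of them are empty. Therefore bands of height at least $8s$ contain at most $e$ hard loads in total, and

$$s^2\le e+ck+c\sum_{i:\,L_i<8s}L_i. \tag{1}$$

For $i<\nu$, take $s=\lceil\sqrt{N_i}\rceil$. This is allowed, since $s^2\le4N_i\le rc/2$. If $L_{i+1}\ge8s$, the right side of (1) is at most $N_i-1$, a contradiction. So $L_{i+1}<16\sqrt{N_i}$. As $N_i\le c^2$, it follows that $N_{i+1}\le17c\sqrt{N_i}$.

The numbers $\tau_i=N_i/(289c^2)$ thus satisfy $\tau_{i+1}\le\sqrt{\tau_i}$ for $i<\nu$. Hence $N_0/c^2\ge\tau_0\ge\tau_\nu^{2^\nu}$, and $\tau_\nu>\rho/(2312c)$. ∎

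## V. The shallow setting

This section treats storage areas that are much wider than they are deep. The construction spends exactly one cross row on each new lane length.

Consider $b$ *bays* of $h$ rows and 6 columns, together with one *end block* of $h$ rows and between 2 and 9 columns. All of them stand on the front row, and no gate will join two of them. We partition each into paths that start in the front row, and place gates wherever these paths move sideways.

A bay with parameter $\ell$, where $0\le\ell\le h-3$, has the following paths (Fig. 1).

- The *core* consists of the lowest $\ell$ cells of column 4.
- The *arch* climbs column 3 to row $\ell+1$, crosses to column 5, and returns to the front. It has $2\ell+3$ cells.
- Three *hooks* end in row $\ell+2$. One climbs column 1, crosses in row $h$, and descends column 4. One climbs column 2, crosses in row $h-1$, and descends column 3. One climbs column 6, crosses in row $h$, and descends column 5.

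When $\ell=0$, the bay is *flat*. It has no core, and its three arch cells count as three one-cell arches with no gates between them.

The end block has one arch, formed by its left column, top row, and right column. Its other columns, below the top row, are cores.

Every arch ends in the front row. Every other path ends in a cell vertically adjacent to an arch.

```
1-1-1-1 3-3          U-V-V-V-V-V-V-V
1 2-2 1 3 3          U . . . . . . V
1 2 2 1 3 3          U . . . . . . V
1 2 2 1 3 3          U . . . . . . V
1 2 a-a-a 3          U . . . . . . V
1 2 a * a 3          U-.-.-.-.-.-.-V
1 2 a * a 3          U-V-V-V-V-V-V-V
```

**Fig. 1.** Dashes are gates. Left: a bay with $h=7$ and $\ell=2$, showing its arch (a), core (\*), and hooks (1, 2, 3). Right: an upper room from Section VI.

**Proposition 1.** Let $h\ge4$ and $b\ge1600h$. Define

$$\theta=\frac{800h}{b}\le\frac12,\qquad \alpha_i=\frac{b}{800}\cdot\frac{\theta^{2^i}}{2^i},\qquad e_i=3b\big(\lceil\alpha_i\rceil-1\big).$$

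For every $j\ge1$, the bays and end block have a layout with at most $j+2$ cross rows and $O(b)$ gates that serves as many loads as there are cells, minus $e_j$. In particular, it is universal if $\alpha_j\le1$.

*Proof.* We have $\alpha_0=h$ and $\alpha_i\le h/2^i$. Let $K$ be the least index with $\alpha_K\le1$, so $1\le K\le\lceil\log h\rceil$. Put $\ell_i=\lceil\alpha_i\rceil$.

For $1\le i\le K$, give parameter $\ell_i$ to $b_i=\lceil b/2^{i+1}\rceil$ bays. This is permitted because $\ell_i\le\lceil h/4\rceil\le h-3$. It uses at most $b/2+K\le b-4$ bays. Make the remaining bays flat.

The arches and cores of the $b_i$ bays have *level* $i$. All hooks, and the paths of the end block, have level 0. A path of level $i$ has at most $5\ell_i$ cells. For $0\le i<K$ we have $\ell_i\le2\alpha_i$, and so

$$b_{i+1}\ell_{i+1}\ \ge\ \frac{b}{2^{i+2}}\,\alpha_{i+1}\ =\ 100\alpha_i^2\ \ge\ (5\ell_i)^2. \tag{2}$$

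*The case $j\ge K$.* The cross rows are among $\ell_1+1,\dots,\ell_K+1,h-1,h$.

Divide the paths into two families, the arches and the others. Give the arches as many loads as they have cells, choosing those with smallest $y$. Give the remaining loads to the other family. Within each family, process the paths by increasing level, leaving the one-cell arches for last. Each path takes a monotone set whose size equals its length.

Such a set always exists:

- At a level $i<K$, at least $b_{i+1}\ell_{i+1}$ loads of the family remain. Apply (2) and Erdős–Szekeres.
- At level $K$, a core needs one load. An arch needs five, and the four flat bays ensure that at least $5+12>4^2$ loads remain.
- A one-cell arch needs one load.

Place each set along its path in increasing order of $x$, starting at the front. In a chain, the predecessor of a load is both of its witnesses. In an antichain, the predecessor is an $x$-witness and the successor is a $y$-witness. The last load of an arch is in the front row. The last load of any other path is adjacent to an arch, which provides a $y$-witness. The arrangement is valid by Observation 1.

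*The case $j<K$.* Raise the parameter of every bay of level greater than $j$ to $\ell_j$, leaving the flat bays unchanged. At most $j+2$ cross rows remain.

Give the arches and cores of the raised bays only as many loads as they had before, and fill their shortened hooks completely. This leaves at most $3b(\ell_j-1)=e_j$ cells empty. The selection of monotone sets works as above.

If a set is too small for its path, replace one of its loads by a tiny monotone cluster of copies, running in the same direction as the set. Copies compare with all other loads as the original did. The full arrangement is then valid by the same argument. Delete the surplus copies. ∎

## VI. The deep setting

Paths returning to the front are too long to serve a deep grid in this way. We instead build a structure that carries access upward, and use Proposition 1 to absorb the loads it cannot place.

In this section $c\ge c_0$, a sufficiently large absolute constant. Put

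$$b=\lfloor(c-4)/8\rfloor,\qquad H=\lfloor b/1600\rfloor,$$

and assume $r>H$.

### A. Few cross rows

Split the columns into $b$ *towers* of width 8, followed by one tower of width between 4 and 11. Split the rows into $\lceil r/H\rceil$ *floors*, numbered $0,\dots,f$. Choose their heights to be $L$ or $L+1$, all between $H/3$ and $H$. A *room* is the intersection of a tower and a floor.

Each room has a *frame* consisting of two paths (Fig. 1).

- The path $U$ is the left column, directed upward.
- On an upper floor, $V$ starts in the second cell of the bottom row. It runs right, climbs the right column, and runs left along the top row to its second cell.
- On floor 0, $V$ starts at the bottom of the right column and continues in the same way.

The other cells form the room's *interior*. Inside each room, open all gates in the top row. On upper floors, also open those in the bottom two rows. The last cells of $U$ and $V$ are then adjacent. Their first cells are either adjacent or both in the front row.

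The interiors on floor 0 form $b$ bays and an end block, with $h\le\min(L,H)$ rows. Equip them with the layout of Proposition 1 for a given $j\ge1$, and let $e_j$ be as defined there.

Put $M=cL$. The following estimates hold.

- $H^2\le M/4000$ and $c^2=O(M)$.
- $e_j\le 3b\alpha_1\le 3bh/4\le0.1M$.
- A frame has fewer than $3H$ cells.
- The frames of one floor have $(1/4+o(1))M$ cells in total, and a floor has $o(M)$ rooms. Here $o(\cdot)$ refers to $c\to\infty$, uniformly in $r$.

**Algorithm 1.** The input consists of $rc-e_j$ loads. Put $t=\lceil0.26M\rceil$, and let $R_0$ be the set of all loads. For $i=0,\dots,f$, define two *pools*: $P_i$ consists of the $t$ loads of $R_i$ with smallest $x$, and $Q_i$ of the $t$ loads of $R_i$ with smallest $y$. Put $R_{i+1}=R_i\setminus(P_i\cup Q_i)$. Then

$$\text{each load of }R_{i+1}\text{ exceeds all of }P_i\text{ in }x\text{ and all of }Q_i\text{ in }y. \tag{3}$$

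*Stage 1: fill the frames, from floor 0 upward.* For a room on floor $i$, select loads as follows.

- Suppose at least $9H^2$ unused loads lie in $P_i\cap Q_i$. Choose a monotone set of $|U|+|V|+1$ of them. If it is a chain, go to Case 2. Otherwise let $S$ be its first $|U|$ loads in $x$-order, let $T$ be the next $|V|$, and go to Case 1.
- Otherwise, choose monotone sets of unused loads $S\subseteq P_i\setminus Q_i$ and $T\subseteq Q_i\setminus P_i$, of sizes $|U|$ and $|V|$. Go to Case 1.

*Case 1.* Here every load of $S$ has smaller $x$ and larger $y$ than every load of $T$. Place $S$ along $U$ by increasing $x$, and $T$ along $V$ by increasing $y$.

*Case 2.* To *spread* the chain from a frame cell, place its loads in increasing order until the frame is full. The first goes in that cell, and each later one goes in a vacant cell adjacent to a filled cell of this frame.

On floor 0, spread from the first cell of $U$. On an upper floor, let $z$ be the least load of the chain. Let $u$ and $v$ be the last loads of $U$ and $V$ in the room below.

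- If $z$ dominates $u$ or $v$, spread from the cell directly above such a load.
- Otherwise, replace $u$ by $z$, and regard $u$ as unused again. Spread the rest of the chain from the cell above $z$.

*Stage 2: fill the interiors, from floor $f$ downward.* For a room on floor $i\ge1$, choose one monotone set of unused loads of $R_{i+1}$ for each interior column, of the required size. Put the sets in the columns so that their minimum $x$-values increase from left to right. Within each column, let $x$ increase upward.

Finally, place all remaining loads in the interiors of floor 0 by Proposition 1.

**Proposition 2.** The layout has $j+O(1+r/c)$ cross rows and serves $rc-e_j$ loads.

*Proof.* Each floor adds at most three cross rows to the $j+2$ from Proposition 1. We show that the required loads are available and that they receive witnesses.

*Availability.* Since $2t\le0.521M$,

$$|R_i|\ge(i+0.9)M-0.521\,iM\ge t,$$

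so the pools exist.

Stage 1 takes at most $0.251M$ loads from the pools of a floor. At least $0.009M\ge18H^2$ loads of each pool therefore remain unused throughout. If fewer than $9H^2$ of them lie in the intersection, both differences contain at least $9H^2$. Erdős–Szekeres supplies the required sets.

When Stage 2 works on floor $i\ge1$, all loads of $R_{i+1}$ placed so far lie on floors $i,\dots,f$. These floors have at most $rc-iM$ cells. At least $0.249M$ of those cells are frame cells of floor $i$ holding loads outside $R_{i+1}$. The number of unused loads in $R_{i+1}$ is therefore at least

$$iM-0.1M+0.249M-0.521(i+1)M\ \ge\ 0.1M\ \ge\ H^2. \tag{4}$$

This suffices for a column. At the end, the number of remaining loads is exactly the number served by the interiors of floor 0.

*Witnesses in frames.* When a frame on floor $i$ is filled, $U$ receives loads of $P_i$ and $V$ receives loads of $Q_i$. Only the last load of $U$ can later be replaced.

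In Case 1, each load on $U$ has its predecessor as an $x$-witness. The first is in the front row or, by (3), has an $x$-witness directly below it. Since $S$ is monotone, every load on $U$ also has a $y$-witness on $U$, except for one at an end. That end is in the front row or adjacent to $V$, which provides a $y$-witness. The argument for $V$ is the same with the coordinates exchanged.

In Case 2, every load placed by spreading is in the front row or dominates an adjacent load. It remains to check the replacement of $u$ by $z$. By (3), $x(u)<x(z)$ and $y(v)<y(z)$. Since $z$ dominates neither load,

$$y(z)<y(u),\qquad x(z)<x(v).$$

In particular $u\notin Q_{i-1}$, so the lower room was filled by Case 1. There, $u$ was used at most as an $x$-witness for $v$ and as a $y$-witness for its predecessor on $U$. The two inequalities show that $z$ can take both roles. In turn, that predecessor is an $x$-witness for $z$, and $v$ is a $y$-witness for $z$.

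*Witnesses in interiors.* On an upper floor, each interior load outside the lowest interior row has an $x$-witness below it. A load in that row has one on its left, by the ordering of the columns or, next to $U$, by (3).

Each column holds a monotone set, so only one load, at an end, lacks a $y$-witness within it. Both ends are adjacent to $V$, and (3) provides this witness. The replaceable cell of $U$ is not used in these checks.

Finally, the interiors of floor 0 have their own access paths by Proposition 1, and no other load relies on them. ∎

### B. Few gates

The preceding layout has $O(c)$ gates per floor. Far from the front, most of them can be removed.

**Proposition 3.** The guarantees of Proposition 2 can be attained with $O(c+\sqrt{rc}+r/c)$ gates.

*Proof.* Fix a sufficiently large perfect square $f_0$, an absolute constant. If $f\le f_0$, the layout already has $O(c)$ gates.

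Otherwise, on floors $f_0,\dots,f$ keep only the first and last towers. Call the space between them the *hall*. *Mark* floor $f$ and every floor in this range whose number is a perfect square.

On a marked floor, extend the first tower's path $V$ by a detour. It crosses the hall in one row and returns in the next. Use the bottom two rows of the floor, except on floor $f$, where the top two rows are used. The ends of $V$ do not change.

The detours divide the rest of the hall into rectangular blocks, each bordered above and below by a path $V$. Open the gates along the lowest row of each block, including the gate to the last tower's path $U$.

An extended frame has fewer than $3c$ cells. On marked floors, enlarge each pool by $20c^2$ loads and replace the threshold $9H^2$ by $9c^2$. Stage 1 then works as before.

In Stage 2, process interiors and hall blocks in decreasing order of their lowest floor. Fill a block between marked floors $i<i'$ like a room interior, using loads of $R_{i'+1}$ and ordering the columns from right to left. The last tower supplies an $x$-witness for the rightmost load of its lowest row. The two detours supply the $y$-witnesses at the column ends, by (3).

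Availability is unchanged for floors below $f_0$. For $i\ge f_0$, we have $i'\le i+2\sqrt i+1$, and only $O(\sqrt i)$ floors up to $i'$ are marked. As $c^2=O(M)$, the pools up to floor $i'$ contain at most $0.521\,iM+O(\sqrt i\,M)$ loads. The count used for (4), omitting the term $0.249M$, leaves at least

$$0.479\,iM-O(\sqrt i\,M)\ \ge\ 0.1\,iM$$

unused loads in $R_{i'+1}$, provided $f_0$ is large enough. The same estimate shows that the enlarged pools exist. With $i'=i$, it also covers the interiors of the two towers.

A block has height at most $4\sqrt i\,H$. The square of this height is at most $16iH^2\le0.1\,iM$, so its monotone sets exist.

There are still $O(1)$ additional cross rows per floor. The first $f_0$ floors and the $O(\sqrt f)$ marked floors have $O(c)$ gates each, and every other floor has $O(1)$. Since $f=O(r/c)$, the bound follows. ∎

## VII. Tight bounds

We now match the constructions with the obstructions. All implicit constants are absolute.

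**Theorem 1.** For $r\ge2$ and $c\ge3$, the minimum number $\kappa$ of cross rows in a universal layout satisfies

$$\lambda+\frac{r}{72c}-8\ \le\ \kappa\ \le\ \lambda+O\Big(1+\frac rc\Big).$$

*Proof. Upper bound.* If $c<c_0$ or $r\le3$, open all gates and apply [1]. Otherwise there are two cases.

- If $r\le H$, apply Proposition 1 with $h=r$, using $\lfloor(c-2)/6\rfloor$ bays and an end block. There are at least $c/8$ bays, so $\log(1/\theta)\ge\max\{1,\log(2c/r)-14\}$.
- If $r>H$, apply Proposition 3. Here $\log(2c/\rho)\le15$ and $\log(1/\theta)\ge1$.

In both cases $\log(1/\theta)\ge\log(2c/\rho)/15$. For $j=\lceil\lambda\rceil+4$, this gives $\alpha_j\le c\,\theta^{2^j}\le1$. Thus $e_j=0$, and the layout is universal.

*Lower bound.* Consider a universal layout with $k$ cross rows. Suppose first that $k+1>\sqrt c$. We have the elementary inequality $\sqrt c\ge2\log\log(2c)-2\ge2\lambda-2$. Averaging $k+1\ge2\lambda-2$ with the bound $k+1\ge r/(36c)$ from Lemma 1 proves the claim.

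Now suppose $k+1\le\sqrt c$. Lemma 2 with $e=0$ gives

$$2^\nu\log(2312c/\rho)\ \ge\ \tfrac12\log c\ \ge\ \tfrac14\log(2c).$$

Since $\log(2312c/\rho)\le12\log(2c/\rho)$, we obtain $\nu\ge\lambda-6$.

If $\nu=0$, then $\lambda\le6$ and Lemma 1 finishes the proof. Otherwise $N_{\nu-1}\le cr/8$, so bands $\nu,\dots,g$ have total height at least $7r/8$. Lemma 1 gives $g-\nu+1\ge r/(36c)$. Therefore

$$k\ge g-1\ge\lambda-8+r/(36c).\qquad∎$$

**Theorem 2.** For $r\ge2$ and $c\ge3$, the minimum number of gates in a universal layout is $\Theta(c+\sqrt{rc}+r/c)$. A single layout attains this bound and the upper bound of Theorem 1.

*Proof.* The layouts used in Theorem 1 have the stated number of gates. This follows from Propositions 1 and 3. When $c<c_0$ or $r\le3$, it follows from $rc=O(c+r/c)$.

Conversely, let a universal layout have $G$ gates. If all loads form an antichain, the back load of a column without gates cannot have both witnesses. So every column touches a gate, and $G\ge c/2$. Lemma 1 gives $G\ge r/(36c)-1$.

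Finally, put $s=\lceil\sqrt{rc}\rceil$, and take any $rc$ of the $s^2$ hard loads constructed in Lemma 2. By Observation 2, every lane then has at most $3s$ cells. Removing the at most $2G$ cells that touch gates leaves at most $c+2G\le4G$ maximal lanes. Hence $rc\le2G+12sG$, and $G=\Omega(\sqrt{rc})$. ∎

**Theorem 3.** Let $m\ge3$ and $0\le e\le m^2/2$, and put $\delta=(e+1)/m^2$. The minimum number of cross rows in an $m\times m$ layout that serves $m^2-e$ loads is $\log\log(2/\delta)\pm O(1)$.

*Proof.* The claim is trivial for $m<c_0$. Otherwise apply Proposition 2 with $j=\lceil\log\log(2/\delta)\rceil\ge1$. Then

$$e_j<3b\alpha_j\le m^2\,2^{-2^j}\le(e+1)/2.$$

So $e_j\le e$, which proves the upper bound.

For the lower bound, let the layout have $k$ cross rows. Since $\delta\ge m^{-2}$, the claim is immediate if $k+1>\sqrt m$. Otherwise Lemma 2 and $\nu\le k+1$ give

$$2\delta^{1/4}\ \ge\ \delta+m^{-1/2}\ \ge\ 2312^{-2^{k+1}}\ \ge\ 2^{-24\cdot2^k}.$$

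Thus $\log(2/\delta)\le101\cdot2^k$, and $k\ge\log\log(2/\delta)-7$. ∎

## VIII. Discussion and conclusion

For known sequences, rearrangement-free storage at full capacity survives the removal of nearly all sideways motion. A square grid needs only a constant number of gates per column on average, lying in $\log\log m+O(1)$ rows. Both quantities are best possible, the second up to an additive constant. At any fixed density below 1, a bounded number of cross rows suffices.

The arrangements can be computed in polynomial time, since the only nontrivial operation is finding a longest monotone subsequence. They are not practical designs as they stand. Our floors have height about $c/12800$, so the additive constant for square grids is in the tens of thousands. The access paths are also not column-adjacent, unlike those of [1]. Finding good layouts for grids of realistic size remains open.

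A second question concerns gates chosen after the sequences are known. The $\Omega(r/c)$ and $\Omega(\sqrt{rc})$ lower bounds use fixed instances and still apply in that setting. The double-logarithmic bound tests one layout against instances at many scales. We do not know whether, for each individual instance on a full square grid, a bounded number of cross rows is enough.
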